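# Gradient Descent on Logistic Regression: Global Convergence Is Not Monotone in the Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the set of constant step sizes for which gradient descent (GD) on a non-separable logistic regression problem converges from every initialization. Global convergence is known to fail on some datasets below the critical step size $2/\lambda$, where $\lambda$ is the largest eigenvalue of the Hessian at the solution. We ask whether each dataset at least has a threshold of its own: if one step size works globally, does every smaller one? In one dimension the answer is yes. In two or more dimensions, we show that any pattern of success and failure can occur. For any disjoint compact sets $A,B\subset(0,2)$, there is a single dataset on which GD with step size $\gamma/\lambda$ converges from every initialization for all $\gamma\in A$, and has a stable cycle for all $\gamma\in B$. We also show that a weak form of monotonicity holds in every dimension: a cycle of period $k$ at step size $\eta$ forces a cycle of period two at every step size above $2k\eta$.

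## 1 Introduction

For features $x_i\in\mathbb R^d$ and labels $y_i\in\{-1,1\}$, logistic regression minimizes

$$\mathcal L(w)=\frac1n\sum_{i=1}^n\ell(-y_iw^\top x_i),\qquad \ell(t)=\log(1+e^t).\tag{1}$$

GD with a constant step size $\eta$ iterates the map

$$T_\eta(w)=w-\eta\nabla\mathcal L(w).\tag{2}$$

If the data is not separable, there is a finite minimizer $w^*$. Every trajectory converges to it when $\eta<2/L$, where $L$ is the global smoothness constant (Nesterov, 2018). Nearby trajectories converge to it when $\eta<2/\lambda$, where $\lambda=\lambda_{\max}(\nabla^2\mathcal L(w^*))$.

Meng et al. (2024) showed that stable cycles can appear between these two values. They first fix $\gamma$, and then build a dataset on which GD cycles at $\eta=\gamma/\lambda$. Someone who tunes a step size faces the opposite order: the dataset is fixed and $\eta$ varies. It is tempting to picture a dataset-dependent threshold between $2/L$ and $2/\lambda$, with global convergence below it and failure above it. This picture rests on an assumption that, to our knowledge, has not been examined. *If GD converges globally with some step size, is it safe to decrease that step size?*

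We show that it is not. Already for $d=2$, the convergent and the cycling step sizes can be prescribed on any two disjoint compact subsets of $(0,2/\lambda)$. For example, there is a dataset on which GD converges globally for all $\gamma\in[0.01,1.99]$ but has a stable cycle at $\gamma=0.005$. On other datasets, the two behaviours alternate as many times as we like.

We then prove that a cycle far below a globally convergent step size must be long: its period is at least half the ratio of the two step sizes.

**Table 1: The set of globally convergent step sizes of a fixed dataset.**

| Dimension | Structure | Result |
|---|---|---|
| $d=1$ | An interval | Proposition 1 |
| $d\ge2$ | Any prescribed pattern | Theorem 1, Corollary 1 |
| Any $d$ | Contained in $(0,2k\eta]$ if $T_\eta$ has a $k$-cycle | Theorem 2 |

## 2 Background

On separable data, GD drives the logistic loss to zero with any constant step size (Wu et al., 2023, 2024), so our question does not arise. Recent work in that setting concerns rates (Crawshaw and Liu, 2026).

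The closest work is that of Meng et al. (2024) on non-separable data. For $d=1$, they prove global convergence when $\gamma\le1$ and construct a stable cycle for each $\gamma\in(1,2]$. For $d\ge2$, they construct one for each $\gamma\in(0,2]$. We borrow their device of a large example that acts like a ReLU and kicks the trajectory.

Meng et al. (2025) show that cycles also occur for unit-norm data. They prove global convergence for all $\gamma<2$ when the data has unit norm and $d=1$, and for the population loss with features uniform on the sphere. In both papers, the convergence results cover an interval of step sizes starting at zero, and each counterexample is built for one step size. Our problem requires both kinds of statement on the same dataset, and therefore control of *all* trajectories in the presence of a kick.

Irregular dependence on the step size is familiar for non-convex losses. A larger step can escape a local minimum that traps a smaller one (Mohtashami et al., 2023), and the learning rates that train a network from a given initialization can have an apparently fractal boundary (Sohl-Dickstein, 2024). Here the loss is strictly convex, and convergence is required from every initialization.

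Our proofs use three further ideas from the literature. Fast oscillations can drive a slow coordinate, as in analyses of the edge of stability (Damian et al., 2023; Cohen et al., 2025). GD differs from gradient flow by a computable first-order term (Barrett and Dherin, 2021). Finally, period-two orbits are critical points of a function of their center and amplitude. Litman (2026) uses this function to study local bifurcations, and we use it globally in Theorem 2.

## 3 Technical setup

We call a dataset *non-separable* if for every $w\ne0$ some example has $y_iw^\top x_i<0$. Then $\mathcal L$ is strictly convex, coercive and Lipschitz. GD *converges globally* if $T_\eta^t(w)\to w^*$ for every $w\in\mathbb R^d$. A *$k$-cycle* is a periodic orbit of minimal period $k\ge2$. It is *stable* if the Jacobian of $T_\eta^k$ there has spectral radius less than one, in which case it attracts an open set of initializations.

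It is convenient to allow real multiplicities. A *weighted objective* is a finite sum $\sum_jc_j\ell(-w^\top x_j)$ with all $c_j>0$, up to an additive constant. Its derivatives of each positive order are bounded. If the weights are rational, it is a positive multiple of an objective (1), with all labels equal to $1$ and with repeated examples. The multiple has no effect on GD with step size $\gamma/\lambda$.

We write $\sigma=\ell'$. For $|p|<1$, we will use the weighted objective

$$\Lambda_p(t)=\log\cosh t-pt=\tfrac{1-p}2\,\ell(2t)+\tfrac{1+p}2\,\ell(-2t)-\log2.\tag{3}$$

## 4 One-dimensional case

In one dimension a threshold exists. This is a quick consequence of the known fact that 2-cycles are the only obstruction to convergence (Coppel, 1955; Meng et al., 2025). We include the argument for comparison.

**Proposition 1.** *Let $d=1$ and let the data be non-separable. Write $(-c_-,c_+)$ for the range of $\mathcal L'$ and $\xi$ for its inverse, and set*

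$$\eta^*=\inf_{0<s<\min\{c_-,c_+\}}\frac{\xi(s)-\xi(-s)}{s}.$$

*Then GD converges globally for every $\eta<\eta^*$ and has a 2-cycle for every $\eta>\eta^*$.*

*Proof.* The quotient is continuous and tends to infinity at the right endpoint. It therefore takes each value $\eta>\eta^*$ at some $s$, and the points $\xi(\pm s)$ form a 2-cycle.

Now let $\eta<\eta^*$ and $s=\mathcal L'(w)>0$. Since $T_\eta(w)<w$, we have $\mathcal L'(T_\eta(w))<s$. We also have $\mathcal L'(T_\eta(w))>-s$. This is automatic if $s\ge c_-$, and otherwise follows from $\xi(s)-\eta s>\xi(-s)$. The case $s<0$ is symmetric, so $|\mathcal L'|$ strictly decreases away from $w^*$.

Trajectories are bounded, because the steps have bounded length and point towards $w^*$. Any limit point $\bar w$ satisfies $|\mathcal L'(T_\eta(\bar w))|=|\mathcal L'(\bar w)|$, and so equals $w^*$. ∎

## 5 Higher dimensions

Our main result is that one more dimension removes the threshold.

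**Theorem 1.** *Let $A,B\subset(0,2)$ be disjoint nonempty compact sets. There is a non-separable dataset in $\mathbb R^2$ on which GD with step size $\eta=\gamma/\lambda$*

1. *converges globally for every $\gamma\in A$, and*
2. *has a stable cycle for every $\gamma\in B$.*

We describe the construction here and give the full proof in Appendix A.

*Proof sketch.* Write $w=(u,v)$. We scale the features so that the loss depends on $v$ through a slowly moving variable $\zeta$, which is held near $1$. One large example acts as a wall at $u=0$. When $u$ crosses the wall, it is kicked to about $\eta K$, for a constant $K$. It then slides back under a base objective $F(u,\zeta)$. Define

$$\begin{aligned}g(u)&=\partial_uF(u,1),&\varphi(u)&=\partial_\zeta F(u,1)-\partial_\zeta F(0,1),\\ S_\eta(u)&=u-\eta g(u),&P_\eta(a)&=\sum_{t\ge0}\varphi\big(S_\eta^t(a)\big).\end{aligned}\tag{4}$$

The slide from $u=a$ moves $\zeta$ by an amount proportional to $-P_\eta(a)$. If $\zeta$ falls, the resting point of $u$ moves clear of the wall, the kicks stop, and GD converges. If the slides push $\zeta$ up, the kicks sustain themselves.

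The difficulty is that the sigmoid is continuous. An iterate that grazes the wall can receive any kick $a\in[0,\eta K]$, so a large step size can reproduce the kicks of every smaller one. However, it samples the return path more coarsely. We design $F$ so that the gradient-flow approximation to $P_\eta(a)$ vanishes for large $a$. What remains is proportional to

$$\eta-\mu(a/K),$$

where $\mu$ is a nondecreasing function of our choice. The full kick is then the worst case, and the outcome is decided by the sign of $\eta-\mu(\eta)$, which we can prescribe. ∎

The following lemma states what we need from the base objective.

**Lemma 1 (Base objective).** *Let $A,B\subset(0,2)$ be disjoint nonempty compact sets. There are $K>0$ and a weighted objective $F$ on $\mathbb R^2$ such that, in the notation (4),*

- *(a) $g(0)=0$, $\;0<g'\le1/4$ on $\mathbb R$, and $\varphi'(0)>0$;*
- *(b) $P_\eta(a)\ge0$ for all $\eta\in A$ and $0\le a\le\eta K$;*
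- *(c) $P_\eta(\eta K)<0$ for all $\eta\in B$.*

Theorem 1 extends to all higher dimensions.

**Corollary 1.** *Theorem 1 holds in $\mathbb R^d$ for every $d\ge2$. In particular, the set of globally convergent step sizes can have arbitrarily many connected components.*

*Proof.* Add $c\sum_{j=3}^d\Lambda_0(w_j)$ to the two-dimensional objective, where $w_j$ is the $j$th coordinate and $c\in(0,\lambda]$ is rational. This leaves $\lambda$ unchanged. Each new coordinate evolves independently, converges to $0$ because $\eta c<2$, and has multiplier $1-\eta c\in(-1,1)$ there. For the last claim, take $A$ and $B$ finite and interlaced. ∎

**Remark 1.** If $\gamma\in A$ exceeds some element of $B$, no convex Lyapunov function can certify the global convergence at $\gamma$. Indeed, suppose $V$ is convex and $V(T_\eta(w))<V(w)$ for all $w\ne w^*$. Since $T_{\theta\eta}=(1-\theta)\,\mathrm{id}+\theta T_\eta$, the same inequality holds at $\theta\eta$ for every $\theta\in(0,1)$, which excludes cycles there.

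The cycles in our construction are long. The next result, proved in Appendix B, shows that this is unavoidable when they lie far below a convergent step size.

**Theorem 2.** *Let $\mathcal L:\mathbb R^d\to\mathbb R$ be differentiable, convex, coercive and Lipschitz. If GD has a $k$-cycle at step size $\eta$, then it has a 2-cycle at every step size $\eta'>2k\eta$.*

Thus global convergence at $\eta'$ rules out all cycles of period less than $\eta'/(2\eta)$ at $\eta$. By Theorem 1, the factor $2k$ cannot be replaced by a constant independent of $k$, even for $d=2$.

## 6 Discussion

Beyond one dimension, a logistic regression problem need not have a threshold separating the globally convergent step sizes from the others. The first step size at which global convergence fails can be smaller, by an arbitrary factor, than another at which it holds. A search for safe step sizes by bisection can therefore be misled, even if each trial tests every initialization.

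Our datasets are artificial. They involve widely separated scales and large multiplicities, and we do not estimate their size or the size of the basins of the cycles. We also do not know which natural conditions on the data, such as equal norms, restore a threshold.

## Appendix A. Proofs in two dimensions

We prove Theorem 1 in Sections A.1–A.3, and Lemma 1 in Section A.4.

### A.1 Dataset construction

Let $A'\subset(0,2)$ be a compact neighborhood of $A$ that is disjoint from $B$. Apply Lemma 1 to $A'$ and $B$. Throughout Sections A.1–A.3, $\eta\in A'\cup B$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $F,K,A',B$. We first take $\epsilon>0$ small in terms of these, and then take $M$ large in terms of $\epsilon$.

By (a), $S_\eta$ is increasing, fixes $0$, and is a contraction on each interval $[-X,X]$, uniformly in $\eta$. Since $\varphi(0)=0$, the function $P_\eta(a)$ is jointly continuous, and is Lipschitz in $a$ on bounded intervals, uniformly in $\eta$. It satisfies

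$$P_\eta(0)=0,\qquad P_\eta(u)=\varphi(u)+P_\eta(S_\eta(u)).\tag{5}$$

**The slow coordinate.** For $w=(u,v)$, put $\zeta=\epsilon^2v$ and $z=\zeta-1$. The symbols $\nabla$ and $\nabla^2$ always refer to $w$. Let $R=\cosh^2(1)\,\Lambda_{\tanh1}$, so that $R'$ is increasing and bounded, and $R'(1+z)=z+O(z^2)$. Set

$$f_1=F(u,\zeta)+G(\zeta),\qquad G(\zeta)=\epsilon^{-1}R(\zeta)+\big(\epsilon-\partial_\zeta F(0,1)\big)\zeta.$$

For small $\epsilon$, $G$ is a positive multiple of some $\Lambda_p$ with $|p|<1$. Hence $f_1$ is a weighted objective.

Let $C_0=1+\sup|\partial_\zeta F-\partial_\zeta F(0,1)|$, and let $\Sigma$ be the strip $\{|z|\le3C_0\epsilon\}$. On $\Sigma$,

$$\partial_uf_1=g(u)+O(|z|),\qquad\partial_\zeta f_1=\varphi(u)+\epsilon^{-1}(z+\epsilon^2)+O(|z|).\tag{6}$$

By the implicit function theorem, for small $z$ the function $\partial_uF(\cdot,1+z)$ has a zero that depends smoothly on $z$:

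$$\bar u(z)=-\beta z+O(z^2),\qquad\beta=\varphi'(0)/g'(0)>0.$$

Along $u=\bar u(z)$, equation (6) shows that $\partial_\zeta f_1$ is positive at $z=0$ and negative at $z=-2\epsilon^2$. So $f_1$ has a minimizer $(u_*,\zeta_*)$ with $-2\epsilon^2<\zeta_*-1<0$ and $0<u_*=O(\epsilon^2)$.

**Normalizing the curvature.** For $\kappa\in[1/2,1]$, let

$$f_0=f_1+\epsilon^6\Lambda_0(Y),\qquad Y=\kappa\epsilon^{-3}(u-u_*\zeta/\zeta_*).$$

The new term does not move the minimizer, and its partial derivatives in $u$ and $\zeta$ are $O(\epsilon^3)$. Together with $G$, it contributes two linearly independent examples and their negatives. This makes the data non-separable and the Hessian positive definite. On $\Sigma$,

$$\nabla^2f_0=\big(g'(u)+\kappa^2\operatorname{sech}^2Y\big)e_1e_1^\top+O(\epsilon).$$

At the minimizer, the largest eigenvalue is less than $1$ for $\kappa=1/2$, and at least $1$ for $\kappa=1$. Choose $\kappa$ to make it exactly $1$. Then $g'(0)+\kappa^2=1+O(\epsilon)$. We have $g'(u)=g'(0)+O(\epsilon)$ when $|u|\le\epsilon$, and $\operatorname{sech}^2Y=O(\epsilon)$ when $|u|\ge\epsilon$. Therefore

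$$0\prec\nabla^2f_0\preceq(1+C\epsilon)I\quad\text{on }\Sigma,\qquad\text{and}\qquad(1+C\epsilon)\max(A'\cup B)<2.\tag{7}$$

**The wall.** Take $M$ large with $K/M$ rational. Obtain $\tilde f_0$ from $f_0$ by replacing each weight with a positive rational within $1/M$ of it. Our dataset is the one defined by

$$f=\tilde f_0+\frac KM\,\ell(-Mu).$$

As $M\to\infty$, the gradient and Hessian of $\tilde f_0$ converge uniformly to those of $f_0$. The last term tends to zero in $C^2$ near the minimizer of $f_0$, because $u_*>0$. Hence the minimizer of $f$ tends to that of $f_0$, and the value $\lambda$ for $f$ tends to $1$. In particular, $\gamma/\lambda\in A'$ for all $\gamma\in A$ once $M$ is large.

Write $q=\sigma(-Mu)\in[0,1]$. For large $M$, one GD step on $f$ is

$$u^+=u-\eta\,\partial_uF(u,\zeta)+\eta Kq+O(\epsilon^3),\qquad z^+=z-\eta\epsilon^4\big(\partial_\zeta f_1+O(\epsilon^3)\big).\tag{8}$$

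The change in $z$ is $O(\epsilon^3)$ everywhere and $O(\epsilon^4)$ on $\Sigma$. So on $\Sigma$, the offset $r=u-\bar u(z)$ satisfies

$$r^+=(1-\eta\bar g)\,r+\eta Kq+O(\epsilon^3),\tag{9}$$

where $\bar g$ is the mean of $\partial_u^2F(\cdot,\zeta)$ between $\bar u(z)$ and $u$.

### A.2 Global convergence on $A$

Fix $\eta\in A'$ and any initialization. "Eventually" means at all sufficiently late times.

**Step 1: the trajectory enters a bounded region.** If $|z|\ge2C_0\epsilon$, then $\epsilon^{-1}|R'(1+z)|\ge3C_0/2$. The other terms in the bracket of the $z$-update in (8) total at most $C_0$. So $z$ moves towards $0$ by at least $c\epsilon^4$. Since its steps are $O(\epsilon^3)$, the trajectory eventually lies in $\Sigma$.

On $\Sigma$, equations (6) and (8) show that $u$ decreases by at least $c$ when $u\ge1$, and increases by at least $c$ when $u\le-1$. Its steps are bounded, so eventually $|u|\le C$.

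In this region $\bar g\in[c,1/3]$. Since $q\ge0$, equation (9) gives $\max\{-r^+,0\}\le(1-c)\max\{-r,0\}+O(\epsilon^3)$. Hence eventually

$$u\ge\bar u(z)-C\epsilon^3.\tag{10}$$

**Step 2: the slow coordinate falls.** Put $s=|z|+\epsilon^2$. By (6) and (8), $u^+=S_\eta(u)+\eta Kq+O(s)$.

If $u\ge\epsilon^2$, then $q\le\epsilon^2$ for large $M$. If $u<\epsilon^2$, then (10) gives $u=O(s)$. So one of $S_\eta(u)$ and $\eta Kq$ is always $O(s)$. As $P_\eta$ is Lipschitz and vanishes at $0$,

$$P_\eta(u^+)=P_\eta(S_\eta(u))+P_\eta(\eta Kq)+O(s).$$

Define $V=z-\eta\epsilon^4P_\eta(u)$. By (5), (6) and (8),

$$V^+-V=-\eta\epsilon^4\Big[P_\eta(\eta Kq)+\epsilon^{-1}(z+\epsilon^2)+O(s)\Big].$$

The first term in the bracket is nonnegative by (b). If $z\ge-\epsilon^2/2$, then $z+\epsilon^2\ge s/3$, so the second term dominates the error and $V$ decreases by at least $c\epsilon^5$.

We have $V=z+O(\epsilon^4)$, so this decrease occurs whenever $V\ge-\epsilon^2/2+C\epsilon^4$. Every step changes $V$ by $O(\epsilon^4)$. It follows that eventually

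$$z\le-\epsilon^2/2+O(\epsilon^4)\le-\epsilon^2/4.$$

**Step 3: the wall becomes inactive.** By Step 2 and (10), the trajectory eventually lies in the convex set $\Sigma\cap\{u\ge\beta\epsilon^2/10\}$. On this set, the Hessian of the wall tends uniformly to zero as $M\to\infty$. By (7), for large $M$ the Hessian of $f$ there is bounded by a constant smaller than $2/\eta$.

The descent lemma now gives $\sum_t\|\nabla f(w_t)\|^2<\infty$. Since $f$ is strictly convex and coercive, $w_t$ converges to its minimizer. The choices of $\epsilon$ and $M$ did not depend on $\eta$ or on the initialization, so this proves the first part of Theorem 1.

### A.3 Cycle construction on $B$

Fix $\eta\in B$. Away from the line $u=0$, as $M\to\infty$ the GD map converges locally in $C^1$ to

$$T_{\rm free}=\mathrm{id}-\eta\nabla f_0\quad(u>0),\qquad T_{\rm kick}=T_{\rm free}+\eta Ke_1\quad(u<0).$$

We regard both maps as defined on the whole plane. They satisfy (8) and (9) with $q=0$ and $q=1$ respectively. We look for a cycle with a single kick.

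**Choosing the period.** Let $\Gamma=-P_\eta(\eta K)$, which lies in $[c,C]$ by (c) and compactness. Let $a_t=S_\eta^{t-1}(\eta K)$ for $t\ge1$, so that $1/2\le a_{t+1}/a_t\le1-c$. Let $k$ be the least positive integer with

$$a_k\le\frac{\beta\Gamma\epsilon}{k+1/2},$$

and put $\bar z=\Gamma\epsilon/k$. Then $k$ is of order $\log(1/\epsilon)$. By minimality,

$$a_{k-1}\ge\Big(1+\frac1{2k}\Big)\beta\bar z,\qquad\frac{\beta\bar z}2\le a_k\le\Big(1-\frac1{3k}\Big)\beta\bar z.\tag{11}$$

We claim that $\Pi=T_{\rm free}^{k-1}\circ T_{\rm kick}$ maps the rectangle

$$Q=\big\{-2\beta\bar z\le u\le0,\ \ |z/\bar z-1|\le k^{-2}\big\}$$

into itself. Let $(u_t,z_t)$, for $0\le t\le k$, be the successive points from a start in $Q$.

**The fast coordinate.** By induction, the points stay in $\Sigma$ and $z_t=z_0+O(k\epsilon^4)$. We have $u_1=a_1+O(\epsilon)$, and $u_{t+1}=S_\eta(u_t)+O(\epsilon)$ afterwards. Since $S_\eta$ is 1-Lipschitz,

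$$u_t=a_t+O(k\epsilon),\qquad1\le t\le k.\tag{12}$$

The mean in (9) is therefore $\bar g_t=g(a_t)/a_t+O(k\epsilon)$. Divide (9) by $a_{t+1}=(1-\eta g(a_t)/a_t)a_t$, which is at least $c\epsilon/k$. This gives

$$\frac{r_{t+1}}{a_{t+1}}=\big(1+O(k\epsilon)\big)\frac{r_t}{a_t}+O(k\epsilon^2),\qquad1\le t<k.$$

As $r_1/a_1=1+O(\epsilon)$, we get $r_t/a_t=1+O(k^2\epsilon)$. Since $k^2\epsilon=o(k^{-2})$,

$$u_t=\big(1+O(k^{-2})\big)a_t-\big(1+O(k^{-2})\big)\beta\bar z.$$

The relative margins in (11) are of order $1/k$, so

$$u_1,\dots,u_{k-1}>0,\qquad-2\beta\bar z<u_k<0.\tag{13}$$

**The slow coordinate.** By (12), and because $u_0$ and $a_k$ are $O(\epsilon)$,

$$\sum_{t=0}^{k-1}\varphi(u_t)=-\Gamma+O(k^2\epsilon).$$

Summing the $z$-updates, and using $k/\epsilon=\Gamma/\bar z$, gives

$$z_k-z_0=-\eta\epsilon^4\big[\Gamma(z_0/\bar z-1)+O(k^2\epsilon)\big].$$

In terms of $\Delta_t=z_t/\bar z-1$, this reads

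$$\Delta_k=(1-\eta k\epsilon^3)\,\Delta_0+\eta k\epsilon^3\cdot O(k^2\epsilon).$$

The right side is a convex combination of two numbers in $[-k^{-2},k^{-2}]$. Together with (13), this proves $\Pi(Q)\subset Q$.

**Stability.** By Brouwer's theorem, $\Pi$ has a fixed point in $Q$. By (13), its orbit has one point with $u<0$ and $k-1$ points with $u>0$. It is therefore a $k$-cycle of the limiting map, and it avoids the line $u=0$. By (7), each Jacobian $I-\eta\nabla^2f_0$ along the cycle has norm less than one. So $\Pi$ is a strict contraction of a small ball around the fixed point.

This property persists under $C^1$-small perturbations. Hence, for all large $M$, GD on $f$ has a stable $k$-cycle at every step size in a neighborhood of $\eta$ that does not depend on $M$. Finitely many such neighborhoods cover $B$. Since $\lambda\to1$, for large $M$ they contain $\gamma/\lambda$ for every $\gamma\in B$. This completes the proof of Theorem 1. ∎

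### A.4 The base objective

We prove Lemma 1 by first designing ideal versions $h$ and $\psi$ of the functions $g$ and $\varphi$, and then approximating them with logistic terms. The pairs that we can approximate have the form

$$h'=1+\tau\rho,\qquad\psi'=1-u\rho,\qquad h(0)=\psi(0)=0,\tag{14}$$

where $\tau>0$ is a constant and $\rho(u)\ge0$ is continuous. We start from the ratio $\omega=\psi/h$.

**Step 1: a profile with zero integral.** Let $\omega_-(u)=-(4-u)^2/9$ on $[0,4]$, and $\omega_-(u)=0$ for $u\ge4$. On $[1,4]$, the function $|\omega_-|$ is a probability density with mean $7/4$.

For $\delta\in(0,1/10)$, let $\chi$ be a smooth nondecreasing function that rises from $0$ to $1$ on an interval of length $\delta$. Define the $C^1$ function

$$\omega=1-\chi+\chi\omega_-.$$

The integral $\int_0^4\omega$ is negative when the rise is on $[1-\delta,1]$ and positive when it is on $[1,1+\delta]$. Translate $\chi$ between these positions so that the integral is zero. Then $W(a)=\int_0^a\omega$ equals $a$ near $0$, is positive on $(0,4)$, and vanishes for $a\ge4$.

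Let

$$J=\frac12+\int_0^4\frac{\omega(1-\omega)}u\,du.$$

By Jensen's inequality,

$$\lim_{\delta\to0}J=\frac12-\int_1^4\frac{|\omega_-|+\omega_-^2}u\,du\le\frac12-\frac47<0.$$

Fix $\delta$ so that $J<0$.

**Step 2: solving for the drift.** For $\tau\in(0,1/4]$, define $h$ by the linear differential equation

$$h'=1+\tau\rho,\qquad\rho=\frac{1-\omega-h\omega'}{u+\tau\omega},\qquad h(0)=0.\tag{15}$$

The denominator is positive, and $h(u)=u$ on $[0,1-\delta]$. Differentiating $\psi=\omega h$ shows that $\psi'=1-u\rho$.

As $\tau\to0$, we have $h(u)\to u$ uniformly on $[0,4]$. The numerator of $\rho$ equals

$$\chi\,(1-\omega_--h\omega_-')+h\chi'(1-\omega_-).$$

Since $\omega_-\le0$ and $u\omega_-'\le8/9$, this is nonnegative for small $\tau$. So (14) holds.

Let $W_1(a)=\frac12\int_0^ah\omega'$. For $a\ge4$, this is a constant $b$. Integrating by parts and using $\int_0^4\omega=0$ gives

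$$b=-\frac\tau2\int_0^4\rho\,\omega\,du.$$

As $\tau\to0$, the last integral tends to $\int_0^4\big(\omega(1-\omega)/u-\omega\omega'\big)\,du=J<0$. Fix $\tau$ small enough that $\rho\ge0$ and $b>0$.

**Step 3: encoding $A$ and $B$.** Let $\eta_0=\min(A\cup B)$ and $K=8/\eta_0$. Choose a smooth nondecreasing function $\mu$ on $[0,2]$ with

$$\mu=0\text{ on }[0,\eta_0/2],\qquad\mu(\eta)<\eta\text{ on }A,\qquad\mu(\eta)>\eta\text{ on }B.$$

To obtain one, add to the identity a small multiple of a smooth function equal to $-1$ on $A$ and $1$ on $B$. Then multiply by a nondecreasing cutoff that rises from $0$ to $1$ on $[\eta_0/2,\eta_0]$.

For small $\alpha>0$, put

$$\omega_\alpha(u)=\omega(u)-\frac{\alpha b}K\,\mu'(u/K),\qquad0\le u\le2K.$$

Define $h_\alpha$ and $\rho_\alpha$ by (15) with $\omega_\alpha$ in place of $\omega$, and let $\psi_\alpha=\omega_\alpha h_\alpha$. Nothing changes on $[0,4]$. On $[4,2K]$, we have $\rho_\alpha(u)\to1/u$ uniformly as $\alpha\to0$. So (14) still holds for small $\alpha$. We also take $\alpha$ small enough that $\alpha(1+\max h_\alpha')\le1/4$.

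For $\eta\in A\cup B$ and $a\in[0,2K]$, let $a_0=a$ and $a_{t+1}=a_t-\alpha\eta h_\alpha(a_t)$. This sequence decreases geometrically to $0$. Define

$$\Phi(a,\eta)=\alpha\eta\sum_{t\ge0}\psi_\alpha(a_t).$$

The functions $h_\alpha$ and $\omega_\alpha'$ are continuous and converge uniformly as $\alpha\to0$. Taylor's formula therefore gives, uniformly in $a$, $\eta$ and $t$,

$$\int_{a_{t+1}}^{a_t}\Big(\omega_\alpha+\frac{\alpha\eta}2h_\alpha\omega_\alpha'\Big)du=\alpha\eta\,\psi_\alpha(a_t)+o(\alpha)\,(a_t-a_{t+1}).$$

Summing over $t$ yields

$$\Phi(a,\eta)=W(a)+\alpha\big[\eta W_1(a)-b\,\mu(a/K)\big]+o(\alpha)\,a.\tag{16}$$

Choose $\bar a\in(0,4)$ with $W_1\ge b/2$ on $[\bar a,4]$. For $\eta\in A$ there are three cases.

- On $[0,\bar a]$, the ratio $W(a)/a$ is bounded below by a positive constant, and the other terms are $O(\alpha)\,a$.
- On $[\bar a,4]$, we have $W\ge0$, and the bracket is at least $\eta_0b/2$.
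- On $[4,\eta K]$, we have $W=0$, and the bracket equals $b(\eta-\mu(a/K))\ge b(\eta-\mu(\eta))>0$.

For $\eta\in B$ and $a=\eta K$, we have $W=0$, and the bracket equals $b(\eta-\mu(\eta))<0$. By compactness, we can fix $\alpha$ and $c_1>0$ such that

$$\Phi(a,\eta)\ge c_1a\quad(\eta\in A,\ 0\le a\le\eta K),\qquad\Phi(\eta K,\eta)\le-c_1\quad(\eta\in B).\tag{17}$$

**Step 4: approximation by logistic terms.** Extend $\rho_\alpha$ to a continuous, nonnegative, compactly supported function on $\mathbb R$ with the same maximum. For large $N$, consider

$$H(u,\zeta)=\frac\tau N\int\rho_\alpha(s)\,\ell\big(N(u-s\zeta)\big)\,ds.$$

The kernels $N\sigma'(N\,\cdot)$ form an approximate identity. So, uniformly on $\mathbb R$ as $N\to\infty$,

$$\partial_u^2H(u,1)\to\tau\rho_\alpha(u),\qquad\partial_u\partial_\zeta H(u,1)\to-\tau u\rho_\alpha(u).$$

Replace the integral by a Riemann sum fine enough to preserve these limits. Then $H$ is a weighted objective. For small $\theta>0$, set

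$$F=\alpha\Big[H+\theta^{-2}\Lambda_p\big(\theta(u+\tau\zeta)\big)\Big],\qquad p=\tanh(\theta\tau)+\theta\,\partial_uH(0,1)\in(-1,1).$$

This choice of $p$ gives $g(0)=0$. The second term in the bracket contributes $\operatorname{sech}^2(\theta(u+\tau))\in(0,1]$ to $g'/\alpha$, and $\tau$ times this to $\varphi'/\alpha$. Taking $N$ large and then $\theta$ small, we get $0<g'\le1/4$ on $\mathbb R$. By (14), we also get

$$g\to\alpha h_\alpha,\qquad\varphi\to\alpha\tau\psi_\alpha\qquad\text{in }C^1[0,2K].$$

Since $\psi_\alpha'(0)=1$, this proves (a).

Finally, the terms of

$$P_\eta'(a)=\sum_{t\ge0}\varphi'\big(S_\eta^t(a)\big)\,(S_\eta^t)'(a)$$

are dominated by one geometric series along the approximation, and each term converges uniformly. Hence $P_\eta'(a)\to(\tau/\eta)\,\partial_a\Phi(a,\eta)$ uniformly on $[0,2K]\times(A\cup B)$. Both $P_\eta$ and $\Phi$ vanish at $a=0$, so

$$P_\eta(a)=(\tau/\eta)\,\Phi(a,\eta)+o(1)\,a.$$

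Properties (b) and (c) now follow from (17). ∎

## Appendix B. Proof of Theorem 2

Let $\mathcal L^*=\min\mathcal L$, and define

$$D(a)=\min_{m\in\mathbb R^d}\big[\mathcal L(m+a)+\mathcal L(m-a)\big]-2\mathcal L^*,\qquad\Psi(a)=D(a)-\frac{2\|a\|^2}{\eta'}.$$

The minimum exists by coercivity. The function $D$ is Lipschitz and $D(0)=0$, so $\Psi$ attains its maximum. We show that this maximum is positive and that it gives a 2-cycle.

**The maximum is positive.** Let $w_1,\dots,w_k$ be the cycle at step size $\eta$. Put $g_t=\nabla\mathcal L(w_t)$ and $E=\sum_t\|g_t\|^2>0$. Summing the increments of $w_t$ and of $\|w_t\|^2$ around the cycle gives

$$\sum_tg_t=0,\qquad\sum_tg_t^\top w_t=\frac{\eta E}2.\tag{18}$$

Let $i=\lfloor k/2\rfloor$ and $j=\lceil k/2\rceil$. For a uniformly random set $I$ of $i$ indices, the first identity implies

$$\mathbb E\,\Big\|\sum_{t\in I}g_t\Big\|^2=\frac{ij}{k(k-1)}E\ge\frac{jE}{2k}.$$

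Fix $I$ such that $s=\sum_{t\in I}g_t$ satisfies $\|s\|^2\ge jE/(2k)$.

By convexity, $\mathcal L(w)-\mathcal L^*\ge\max\{0,\,g_t^\top(w-w_t)\}$ for all $w$ and $t$. Sum this over $t\in I$ at $w=m+a$, and over $t\notin I$ at $w=m-a$. Each sum has at most $j$ terms, and $m$ cancels by (18). We obtain

$$jD(a)\ge2s^\top a-\eta E/2.$$

At $a=\eta's/(2j)$, this gives

$$\Psi(a)\ge\frac1{2j}\Big(\frac{\eta'\|s\|^2}j-\eta E\Big)\ge\frac E{2j}\Big(\frac{\eta'}{2k}-\eta\Big)>0.$$

**A maximizer gives a 2-cycle.** Let $a\ne0$ maximize $\Psi$, and let $m$ attain the minimum in $D(a)$. Optimality of $m$ gives $\nabla\mathcal L(m+a)=-\nabla\mathcal L(m-a)$. Call this vector $g$. For every $a'$, convexity of $\mathcal L$ and maximality of $a$ give

$$2g^\top(a'-a)\le D(a')-D(a)\le\frac2{\eta'}\big(\|a'\|^2-\|a\|^2\big).$$

The two outer expressions agree at $a'=a$, so their gradients agree there. Hence $\eta'g=2a$, and $T_{\eta'}$ exchanges the distinct points $m+a$ and $m-a$. ∎
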